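\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}^\star}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \underline{\emph{Step #1}}: #2\par\smallskip}

\title{Privacy Capacity in the Large-Composition Regime:\\ Rates for Cactus Mechanisms and a Formula within a Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a privacy mechanism is composed many times, its privacy loss per use is governed by the largest Kullback-Leibler divergence between its outputs on neighboring inputs. For scalar queries, Alghamdi et al.\ showed that the least such divergence under a cost constraint is a limit of finite-dimensional ``cactus'' programs with a relaxed budget. Their theorem gives no rate and leaves the value to be found numerically. We strengthen it in both respects and in every dimension $d$. First, cactus mechanisms that respect the exact budget converge to the global optimum, at a polynomial rate for all power costs. For scalar queries with quadratic cost and bin width $1/n$, the error is $\Theta(n^{-2})$. Second, for every power cost we give a closed-form expression for the optimal value, correct up to an additive constant that is independent of the dimension, the sensitivity, and the budget. For quadratic cost, the ratio of the optimal value to Shannon's expression $\frac d2\log(1+\mathrm{SNR})$ tends to one as $d\to\infty$, uniformly in the SNR, at the exact rate $d^{-2/3}$. Finally, we find the optimal value up to $o(1)$ in the low-noise limit.
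\end{abstract}

\section{Introduction}

The privacy loss of a mechanism $P_{Y|X}$ on inputs $x,x'$ is the log-likelihood ratio of the two output distributions. Under independent repetition these losses add, and their average converges to $D(P_{Y|X=x}\|P_{Y|X=x'})$. For this reason, Alghamdi et al.~\cite{cactus} proposed to design differentially private (DP) mechanisms for many compositions by solving
\begin{equation}\label{main}
\begin{array}{rl}
\KL:=\displaystyle\inf_{P_{Y|X}} & \displaystyle\sup_{|x-x'|\le s}D(P_{Y|X=x}\|P_{Y|X=x'})\\[2ex]
\text{subject to} & \displaystyle\sup_{x}\ \BE[c(|Y-x|)\mid X=x]\le C.
\end{array}
\end{equation}
Here $s>0$ is the sensitivity, $c$ is a cost function, and $C>0$ is the budget. We take the infimum over all Markov kernels on $\BR^d$. The value $\KL$ has been called the \emph{privacy capacity}; see~\cite{tour}.

For $d=1$, it is proved in~\cite{cactus} that additive noise attains $\KL$. It is also proved there that piecewise-constant \emph{cactus} densities approach $\KL$ if they may exceed the budget by a vanishing amount. This leaves two questions: how large must the cactus program be, and what is the value of $\KL$?

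We prove the following.
\begin{enumerate}
\item Every optimal noise distribution has faster-than-exponential tails (Thm.~\ref{tails}).
\item In every dimension, cactus mechanisms approach $\KL$ without exceeding the budget (Thm.~\ref{rate}). We give polynomial rates for all power costs, and a matching lower bound when $d=1$ and the power is at least two.
\item For power costs we determine $\KL$ within an additive constant, simultaneously for all $d$, $s$, and $C$ (Thm.~\ref{formula}). For quadratic cost, uniformly in $s$ and $C$,
\[
\KL=\big(1+O(d^{-2/3})\big)\,\frac d2\log\Big(1+\frac{s^2}{C}\Big)\qquad\text{as }d\to\infty,
\]
and the exponent $2/3$ is best possible (Cor.~\ref{shannon}). The Gaussian mechanism gives $ds^2/(2C)$.
\item In fixed dimension we determine $\KL$ up to $o(1)$ as $C\to0$ (Thm.~\ref{low}). For scalar noise of variance $\sigma^2$, the result is $\KL=3\log\frac s\sigma+\frac12\log\frac{3}{2\pi e}+o(1)$.
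\end{enumerate}

\subsection{Related Work}

The closest works are~\cite{cactus} and its multidimensional sequel~\cite{multi}. The latter shows that spherically symmetric additive noise is optimal in~\eqref{main}, and gives a finite program that approaches the best \emph{monotone} noise density. Theorem~\ref{rate} needs no monotonicity restriction. The limit $s\to0$ leads to a Fisher information problem, treated in~\cite{schrodinger}. Gilani et al.~\cite{gilani} optimize cactus-type families numerically for R\'enyi divergence. Selvi et al.~\cite{selvi} give converging hierarchies of linear programs for a single scalar $(\varepsilon,\delta)$-DP release. We are not aware of an earlier convergence rate for cactus mechanisms, or of an earlier formula for $\KL$ that holds at all noise levels.

Wei et al.~\cite{wei} prove that Gaussian noise is asymptotically optimal among additive mechanisms as $d\to\infty$, for fixed $(\varepsilon,\delta)$ with $\delta$ small. In that regime $s^2/C\to0$. The staircase mechanism~\cite{staircase} is $\varepsilon$-DP with variance of order $s^2e^{-2\varepsilon/3}$ for large $\varepsilon$. This already implies the scalar upper bound $3\log(s/\sigma)+O(1)$ for small $\sigma$.

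Our converse starts from three known ingredients. KL privacy bounds mutual information~\cite{cuff}. Mutual information can be bounded below through linear estimation, as in the theory of worst-case additive noise~\cite{diggavi}. The rate-distortion function of the sphere is expressed by ratios of Bessel functions~\cite{dytso}, for which bounds go back to Amos~\cite{amos}. We prove the versions that we use.

\subsection{Notation}

Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $h$, $H$, and $I$ for differential entropy, entropy, and mutual information, and $V_d$ for the volume of the unit ball. Shifts are denoted by $(T_af)(z)=f(z-a)$. We freely use the joint convexity, data-processing inequality, chain rule, and joint weak lower semicontinuity~\cite{posner} of the KL-divergence. We also use the Donsker--Varadhan inequality $D(P\|Q)\ge\BE_P[u]-\log\BE_Q[e^u]$ for bounded $u$.

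\section{Tails of Optimal Additive Channels}

\subsection{Assumptions and Definitions}

We impose the conditions of~\cite{cactus} on the cost.

\begin{assumption}
The function $c:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $c(0)=0$. For some $\alpha>0$, the ratio $c(x)/x^\alpha$ has a positive finite limit as $x\to\infty$.
\end{assumption}

We call $c(x)=x^\alpha$ a \emph{power cost}, and we put $\gamma:=\min(\alpha,2)$. By scaling, we take $s=1$ except where $s$ is displayed. The \emph{cost} of a density $p$ is $\BE_p[c]:=\int c(|z|)p(z)\,dz$.

Let $\varphi(x,y):=x\log(x/y)-x+y\ge0$, with the usual conventions at zero. For integrable $f\ge0$, set
\[
D_a(f):=\int\varphi\big(f(z),f(z+a)\big)\,dz,\qquad F(f):=\sup_{|a|\le1}D_a(f).
\]
The function $\varphi$ is convex and positively homogeneous, hence subadditive. For a density $p$ we have $D_a(p)=D(T_ap\|p)$. Thus $F(p)$ is the objective in~\eqref{main} for the mechanism $Y=X+Z$ with $Z\sim p$.

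\subsection{Decay of Optimal Noise}

\begin{theorem}\label{tails}
There is a radial density $p$ with $\BE_p[c]\le C$ and $F(p)=\KL$. Every density with these two properties, radial or not, satisfies
\begin{equation}\label{tail}
\int_{|z|>L}p\ \le\ \exp\big(-\alpha L\log L+O(L)\big)\qquad\text{as }L\to\infty.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The first assertion is due to~\cite{cactus,multi}, and we include its proof for completeness. The new assertion is~\eqref{tail}, which allows us to truncate the noise at a sublogarithmic radius.

\section{Numerical Approximation: The Rate of the Cactus Distribution}

\begin{defn}
Partition $\BR^d$ into the shells $\mathcal J_i:=\{z:\frac{i-1/2}{n}<|z|\le\frac{i+1/2}{n}\}$, $i\ge0$. A \emph{step density} is a density taking a constant value $f_i$ on each $\mathcal J_i$. It is an $(n,N,r)$-\emph{cactus density} if $f_i=f_Nr^{i-N}$ for all $i\ge N$. Let $\KL_{n,N,r}$ be the infimum of $F$ over such densities with cost at most $C$.
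\end{defn}

This is a convex program in $N+1$ variables, and $\KL_{n,N,r}\ge\KL$. For $d=1$ it is exactly the program of~\cite{cactus}.

\begin{theorem}\label{rate}
Fix $d$, $c$, and $C$. Let $r_n=e^{-1/n}$ and $N_n=\big\lceil\frac{3n\log n}{\alpha\log\log n}\big\rceil$.
\begin{enumerate}
\item[(i)] We have $\KL_{n,N_n,r_n}\to\KL$ as $n\to\infty$.
\item[(ii)] For a power cost,
\[
\KL_{n,N_n,r_n}-\KL=\begin{cases}O(n^{-\gamma}),&d=1,\\ O(n^{-2\gamma/(\gamma+2)}),&d\ge2.\end{cases}
\]
\item[(iii)] For $d=1$ and a power cost with $\alpha\ge2$, there is $b>0$ such that $\KL_{n,N,r}-\KL\ge bn^{-2}$ for all large $n$ and all $N$ and $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{remark}
Since $\KL$ is convex, hence continuous, in $C$, part (i) with $d=1$ implies \cite[Theorem~3]{cactus}. For the scalar quadratic problem, the rate is exactly $n^{-2}$, and accuracy $\varepsilon$ is reached with $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ variables. We do not claim that the rates for $d\ge2$ or $\alpha<2$ are sharp.
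\end{remark}

\section{Closed-Form Approximation: The Ladder Distribution}

In this section $c(x)=x^\alpha$. Let $\sN_t$ be the centered Gaussian density with covariance $(t/d)I_d$, and let $G(t):=\log(1+1/t)$. Our construction rests on the identity
\begin{equation}\label{gauss}
D(T_a\sN_t\|\sN_{t+1})=\frac d2\Big(G(t)-\frac{1-|a|^2}{t+1}\Big).
\end{equation}
A Gaussian shifted by a unit vector is therefore closer to $\sN_{t+1}$ than to $\sN_t$. This suggests drawing the variance at random from an arithmetic progression.

\begin{defn}
For $m>0$, let $K$ be geometric with mean $m$, so that $w_k:=\BP(K=k)=m^k/(1+m)^{k+1}$ for $k\ge0$. The \emph{ladder} whose rungs are the densities $p_0,p_1,\dots$ is $p=\sum_kw_kp_k$. A \emph{Gaussian ladder} has $p_k=\sN_{t+k}$ for some $t>0$.
\end{defn}

Since $p\ge\frac{m}{1+m}\sum_kw_kp_{k+1}$, joint convexity gives
\begin{equation}\label{ladder}
D_a(p)\le\log(1+1/m)+\sum_{k\ge0}w_kD(T_ap_k\|p_{k+1}).
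\end{equation}
The next theorem shows that this construction loses only a constant.

\begin{theorem}\label{formula}
Let $S:=s^2/C^{2/\alpha}$. Put $\Lambda:=dS^3$ if $S\le1$ and $\Lambda:=dS^{\alpha/2}$ if $S>1$, and let
\[
\Phi:=\frac d2\log(1+S)+\log(1+\Lambda)-\frac12\log\min(d,1+S).
\]
There is a constant $B_\alpha$, depending only on $\alpha$, such that for all $d\ge1$ and $s,C>0$,
\[
|\KL-\Phi|\le B_\alpha.
\]
The upper bound is achieved by a Gaussian, or by a Gaussian ladder with at most one rung modified.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

We have not computed $B_\alpha$, and an additive bound says little when $\KL$ is small. For quadratic cost we also obtain a multiplicative bound.

\begin{corollary}\label{shannon}
Let $\alpha=2$. Then $\KL\ge\frac{d-1}{2}\log(1+S)$ for all $d$ and $S$, and
\[
\sup_{S>0}\ \frac{\KL}{\frac d2\log(1+S)}=1+\Theta(d^{-2/3})\qquad\text{as }d\to\infty.
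\]
\end{corollary}
\begin{proof}
See Appendix~\ref{appCor}.
\end{proof}

\begin{remark}
In high dimension, the privacy capacity thus agrees to first order with the capacity of $d$ uses of a Gaussian channel with signal-to-noise ratio $S$. The Gaussian mechanism loses a factor asymptotic to $S/\log(1+S)$. As $d\to\infty$, it is asymptotically optimal if and only if $S\to0$.
\end{remark}

In the low-noise limit we can identify the constant term as well.

\begin{theorem}\label{low}
Fix $d$ and $\alpha$, and let $\rho=d/\alpha$. As $C/s^\alpha\to0$,
\[
\KL=(1+\rho)\log\frac{s^\alpha}{C}+\rho\log\frac{1+\rho}{e}-\log\Gamma(\rho)+o(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{tails}: Decay of Optimal Noise}\label{appA}

In this appendix and the next, constants may depend on $d$, $c$, and $C$.

\step{1}{Existence, by the averaging argument of~\cite{cactus}.}

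A Gaussian with small variance is feasible, so $\KL<\infty$. Take feasible kernels $P^{(k)}$ whose objectives tend to $\KL$. Let $U_k$ be uniform on $[-k,k]^d$. Let $Q^{(k)}_x$ be the law of $Y-U_k$, where $Y$ is the output of $P^{(k)}$ on input $x+U_k$. Then $Q^{(k)}_0$ has cost at most $C$, and convexity gives $D(Q^{(k)}_a\|Q^{(k)}_0)\le\KL+o(1)$ for $|a|\le1$. The total variation distance between $Q^{(k)}_a$ and $T_aQ^{(k)}_0$ is at most that between $a+U_k$ and $U_k$, which tends to zero.

The cost bound makes $(Q_0^{(k)})$ tight. Along a subsequence, therefore, $Q_a^{(k)}\to T_aP$ weakly for all $a$, for some probability measure $P$. By lower semicontinuity, $P$ has cost at most $C$ and $D(T_aP\|P)\le\KL$ for $|a|\le1$. Averaging $P$ over the orthogonal group preserves both bounds.

If $E$ is Lebesgue-null, Tonelli's theorem gives $P(E+a)=0$ for some $|a|\le1$. Since $T_aP\ll P$, we get $P(E)=(T_aP)(E+a)=0$. Hence $P$ has a density.

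\step{2}{A supporting line.}

As a function of $C$, the value $\KL$ is convex and nonincreasing. It is positive, because it is attained and no density is shift-invariant. Gaussian noise shows that it tends to zero as $C\to\infty$. Its subgradients are therefore negative. Thus there is $\lambda>0$ such that every density $f$ satisfies
\begin{equation}\label{support}
F(f)\ge\KL+\lambda\big(C-\BE_f[c]\big).
\end{equation}

\step{3}{Halving the tail.}

We use a cut-off argument in the spirit of Agmon's decay estimates for ground states. Let $p$ be optimal and $\tau(L):=\int_{|z|>L}p$. Take $L\ge1$ with $c(L)>C$. Let $f=p$ on $|z|\le L$ and $f=p/2$ elsewhere.

If $z$ and $z+a$ lie on the same side of the sphere of radius $L$, the integrand of $D_a$ does not increase. Otherwise we use
\[
\varphi(x,y/2)\le\varphi(x,y)+x,\qquad \varphi(x/2,y)\le\varphi(x,y)+y.
\]
In both cases the extra term is the value of $p$ at the inner point, whose norm exceeds $L-1$. Hence $F(f)\le\KL+2\tau(L-1)$.

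The mass of $f$ is $1-\tau(L)/2\ge1/(1+\tau(L))$. Its normalization $\bar f$ therefore satisfies
\[
F(\bar f)\le\KL+(\KL+4)\tau(L-1),\qquad \BE_{\bar f}[c]\le C-\tfrac12(c(L)-C)\tau(L).
\]
By~\eqref{support}, $\tau(L)\le O(L^{-\alpha})\,\tau(L-1)$ for all large $L$. Iterating gives~\eqref{tail}.\qed

\section{Proof of Theorem~\ref{rate}: The Rate of Cactus}\label{appB}

For a centered random vector $V$ and a fixed $z$,
\begin{equation}\label{moment}
\BE|z+V|^\alpha\le|z|^\alpha+O\big(\BE|V|^\alpha+|z|^{\alpha-\gamma}\,\BE|V|^\gamma\big).
\end{equation}
This follows from subadditivity if $\alpha\le1$, from $(\alpha-1)$-H\"older continuity of the gradient if $1<\alpha\le2$, and from Taylor's theorem if $\alpha>2$.

Let $Z\sim p$ be optimal and radial, and put $L=(N_n-\frac12)/n$. By~\eqref{tail}, $\BP(|Z|>L-3)\le n^{-3+o(1)}$. For a power cost, let $\delta_n$ be the rate in (ii). For a general cost, let $\delta_n\ge n^{-2}$ tend to zero sufficiently slowly. Steps 1 and 2 construct a step density $g$ with
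\begin{equation}\label{goal}
F(g)\le\KL+O(\delta_n),\qquad \BE_g[c]\le C+O(\delta_n),\qquad \int_{|z|>L-1}g\le n^{-3+o(1)}.
\end{equation}

\step{1}{Quantization for $d=1$.}

Let $U,U'$ be uniform on $[-\frac1{2n},\frac1{2n}]$, with $Z,U,U'$ independent. Round $Z+U$ to the nearest point of $\BZ/n$ and add $U'$. The result $Z'$ has a step density $g$, and
\[
\BE[Z'\mid Z]=Z,\qquad |Z'-Z|\le 2/n.
\]
This gives the tail bound in~\eqref{goal}. The cost bound follows from~\eqref{moment} for power costs, and from dominated convergence in general.

The channel $Z\mapsto Z'$ commutes with shifts in $\BZ/n$, so $D_{k/n}(g)\le D_{k/n}(p)$ for $k\in\BZ$. As observed in~\cite{cactus}, integrating cell by cell gives $D_{(k+u)/n}(g)=(1-u)D_{k/n}(g)+uD_{(k+1)/n}(g)$ for $0<u<1$. Hence $F(g)\le\KL$.

\step{2}{Quantization for $d\ge2$.}

Put $t=n^{-2/(\gamma+2)}$ and $\varepsilon=1/(nt)$, so that $t^\gamma=\varepsilon^2=n^{-2\gamma/(\gamma+2)}$. Let $V$ be independent of $Z$ with density proportional to $e^{-|v|}$. The density $q$ of $Z+tV$ is radial, $\log q$ is $(1/t)$-Lipschitz, and $F(q)\le\KL$. Let $g$ be obtained by averaging $q$ over each shell.

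We have $\BE_g[c]\le\BE\, c(|Z+tV|+1/n)$. By dominated convergence, this is at most $C+o(1)$. For a power cost it is at most $C+O(t^\gamma+n^{-\min(\alpha,1)})=C+O(\delta_n)$. The tail bound in~\eqref{goal} holds because $\BP(t|V|>1)$ decays faster than any power of $n$.

Write $g=q(1+\zeta)$, so that $|\log(1+\zeta)|\le\varepsilon\le1$. For $z\ne0$, let $\bar z$ be the outermost point of the shell of $z$ on the ray through $z$. The function $q\zeta$ is radial and integrates to zero on every shell. In polar coordinates, this gives
\begin{equation}\label{orth}
\int q(z)\zeta(z)\,u(\bar z)\,dz=0\qquad\text{for every bounded Borel }u.
\end{equation}
Fix $|a|\le1$, and let $u_1(z)=\log\frac{q(z)}{q(z+a)}$ and $u_2(z)=\frac{q(z-a)}{q(z)}$. Both are bounded, and
\[
|u_1(z)-u_1(\bar z)|\le2\varepsilon,\qquad |u_2(z)-u_2(\bar z)|\le O(\varepsilon)\,u_2(z).
\]
By~\eqref{orth} and $\int qu_2=1$, both $\int q\zeta u_1$ and $\int q\zeta u_2$ are $O(\varepsilon^2)$. Therefore
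\begin{align*}
D_a(g)&=\int gu_1+\int\big(g(z)-g(z-a)\big)\log(1+\zeta(z))\,dz\\
&=D_a(q)+\int q\zeta\,(u_1+1-u_2)+O(\varepsilon^2)=D_a(q)+O(\varepsilon^2),
\end{align*}
uniformly in $a$. This proves~\eqref{goal}.

\step{3}{Attaching a geometric tail.}

Let $\ell$ be the step density proportional to $r_n^i$ on $\mathcal J_i$. Uniformly in $n$, $\ell(z)=\Theta(e^{-|z|})$. Put $w=n^{-2}\ell$ and $f=g\,1_{\{|z|\le L\}}+w$. Write $f_a,g_a,w_a$ for the values at $z+a$, where $|a|\le1$. Then $w_a=\Theta(w)$, and subadditivity of $\varphi$ gives
\[
\varphi(f,f_a)\le O(w)+\begin{cases}
\varphi(g,g_a),&|z|\le L,\ |z+a|\le L,\\
0,&|z|>L,\ |z+a|>L,\\
g_a,&|z|>L,\ |z+a|\le L,\\
\varphi(g,w_a/2),&|z|\le L,\ |z+a|>L.
\end{cases}
\]
Every shell has volume $\Omega(n^{-d})$, so $g=O(n^d)$. In the last case, $w_a=\Omega(n^{-2}e^{-L})$ and $L=O(\log n)$, so $\varphi(g,w_a/2)\le O(g\log n+w)$. In the last two cases, $g$ is evaluated at a point of norm greater than $L-1$. By~\eqref{goal},
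\[
F(f)\le F(g)+O(n^{-2}).
\]
For large $n$ the mass of $f$ is at least one. Normalizing $f$ thus yields an $(n,N_n,r_n)$-cactus density with objective at most $\KL+O(\delta_n)$ and cost at most $C+O(\delta_n)$.

\step{4}{Meeting the budget.}

Apply Steps 1--3 with budget $C/2$. For large $n$, this gives an $(n,N_n,r_n)$-cactus density with cost at most $3C/4$ and objective $O(1)$. Mix it into the density from Step 3, with weight a large constant multiple of $\delta_n$. The mixture has cost at most $C$ and objective at most $\KL+O(\delta_n)$. This proves (i) and (ii).

\step{5}{The lower bound (iii).}

It suffices to consider a step density $f$ with cost at most $C$ and $F(f)\le\KL+1$. We perturb $f$ in two ways and average the results. Fix a small $\eta>0$ with $\theta:=\eta^{2/3}\le\frac12$. Constants in this step do not depend on $f$ or $\eta$.

For $i\in\BZ$, let $q_i$ be the mass of cell $i$, the interval of length $1/n$ centered at $i/n$. All $q_i$ are positive, since $F(f)<\infty$. Let $\Delta_i=\log(q_{i+1}/q_i)$. Write a shift $|a|\le1$ as $a=(k+u)/n$ with $k\in\BZ$ and $0\le u<1$, and set
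\[
\bar u=\min(u,1-u),\qquad W_a=\bar u\sum_iq_i\log\cosh(\Delta_{i+k}/2).
\]

\emph{Smoothing.} Let $f^{(1)}=\frac12(f+T_{\theta/n}f)$. By evenness of $f$ and~\eqref{moment}, its cost is at most $C+O(\theta^2/n^2)$. With $\pi=f/(2f^{(1)})$, the chain rule gives
\[
D_a(f)-D_a(f^{(1)})=\int f^{(1)}(z)\,D\big(\mathrm{Ber}(\pi(z))\,\|\,\mathrm{Ber}(\pi(z+a))\big)\,dz.
\]
Consider $z=(i-\frac12+v)/n$ with $\max(\theta,1-u)<v<\min(1,1-u+\theta)$. This range of $v$ has length $\min(\theta,\bar u)\ge\theta\bar u$. On it, $f^{(1)}(z)=nq_i$, $\pi(z)=\frac12$, and $\pi(z+a)=q_{i+k+1}/(q_{i+k}+q_{i+k+1})$. The binary divergence there equals $\log\cosh(\Delta_{i+k}/2)$. Hence
\begin{equation}\label{smooth}
D_a(f^{(1)})\le D_a(f)-\theta W_a,
\end{equation}
and in particular $W_a<\infty$.

\emph{Tilting.} Let $f^{(2)}=f(1+\omega)$, where $\omega(z)=-\eta\sgn(i)(z-i/n)$ on cell $i$. Since $\omega$ has mean zero on each cell and $|\omega|\le\eta/n$, this is a density, and
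\begin{equation}\label{tilt}
D_a(f^{(2)})=D_a(f)+\int f(z)\omega(z)\log\frac{f(z)}{f(z+a)}\,dz-\int f(z)\omega(z+a)\,dz+O(\eta^2/n^2).
\end{equation}
Direct integration shows that
\[
\int f(z)\omega(z+a)\,dz=\frac{\eta\,u(1-u)}{2n}\sum_iq_i\big(\sgn(i+k+1)-\sgn(i+k)\big)\ge0.
\]
On cell $i$, the logarithm in~\eqref{tilt} takes two values that differ by $|\Delta_{i+k}|$, on fractions $u$ and $1-u$ of the cell. The first integral in~\eqref{tilt} is therefore at most $(\eta/n)\,\bar u\sum_iq_i|\Delta_{i+k}|$.

There is an absolute constant $B$ with $|x|\le B\big(y+y^{-1}\log\cosh(x/2)\big)$ for all $x$ and $0<y\le1$. Taking $y=B\eta/(\theta n)$, we obtain for large $n$
\begin{equation}\label{tilt2}
D_a(f^{(2)})\le D_a(f)+\theta W_a+O\big(\eta^2/(\theta n^2)\big).
\end{equation}

Tilting lowers the cost of each cell $i\ne0$ by at least $\frac{\eta\alpha q_i}{12n^2}\big(\frac{|i|-1/2}{n}\big)^{\alpha-1}$, and leaves cell $0$ unchanged. Let $\pi_0=\int_{|z|>1/2}f$. The density $T_1f$ gives $\{|z|>\frac12\}$ mass at least $1-\pi_0$, so data processing yields $\KL+1\ge(1-\pi_0)\log(1/\pi_0)-\log2$. Thus $\pi_0$ is bounded away from zero, and $f^{(2)}$ has cost at most $C-b_0\eta/n^2$ for a constant $b_0>0$.

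\emph{Averaging.} By~\eqref{smooth},~\eqref{tilt2}, and convexity, the density $\frac12(f^{(1)}+f^{(2)})$ has objective at most $F(f)+O(\eta^{4/3}/n^2)$. Its cost is at most $C-(b_0\eta/2-O(\eta^{4/3}))/n^2$. By~\eqref{support},
\[
F(f)\ge\KL+\big(\lambda b_0\eta/2-O(\eta^{4/3})\big)n^{-2}.
\]
Choosing $\eta$ small proves (iii).\qed

\section{Proof of Theorem~\ref{formula}: The Constant-Gap Formula}\label{appC}

In this appendix, constants depend only on $\alpha$. Put $\beta=\alpha/2$ and $R=C^{1/\alpha}$. Then $S=R^{-2}$ and $G(R^2)=\log(1+S)$.

\subsection{Achievability}

The cost of $\sN_t$ is $\mu_dt^\beta$, where
\[
\mu_d=(2/d)^\beta\,\Gamma(\tfrac d2+\beta)/\Gamma(\tfrac d2)=e^{O(1/d)}.
\]
For fixed $j>0$, memorylessness gives
\begin{equation}\label{geom}
\BE K^j=\tfrac{m}{1+m}\,\BE(K+1)^j=O\big(m(1+m)^{j-1}\big).
\end{equation}
Also, $\operatorname{Var}K=m(1+m)$ and $G''(x)\le2/x^3$. By~\eqref{gauss},~\eqref{ladder}, and Taylor's theorem, the Gaussian ladder with $t=u-m$ and $m\le u/2$ satisfies
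\begin{equation}\label{gl}
F(p)\le\log(1+1/m)+\frac d2G(u)+\frac{4d\,m(1+m)}{u^3}.
\end{equation}

\step{1}{The case $S\le1$.}

Let $B\ge8$ be a constant, chosen below. If $dS\le2B$, the Gaussian with cost $C$ has objective $O(dS)=O(1)$, which suffices because $\Phi\ge0$. Otherwise, define $m$ and $u$ by
\[
m(1+m)=1/\Lambda,\qquad u=R^2\big(1-B/(dS)\big).
\]
Then $u\ge R^2/2\ge\frac12$ and $m\le R^2/\sqrt{dS}\le u/2$. Take the Gaussian ladder with $t=u-m$.

The variable $\xi=(K-m)/u$ is centered and at least $-\frac12$. By~\eqref{geom} and $1+m\le3u$, for fixed $j\ge2$,
\[
\BE|\xi|^j=O\big(m(1+m)/u^2\big)=O\big(1/(dS)\big).
\]
Since $(1+\xi)^\beta\le1+\beta\xi+O(\xi^2+|\xi|^{\beta+2})$, the cost of the ladder is
\[
\mu_du^\beta\,\BE(1+\xi)^\beta\le C\Big(1-\frac{B}{dS}\Big)^\beta e^{O(1/(dS))}.
\]
The implied constant does not depend on $B$, so a large $B$ makes the cost at most $C$.

Since $|G'(x)|\le x^{-2}$, we have $G(u)\le G(R^2)+O(1/d)$. The last term of~\eqref{gl} is at most $32$, and $1/m=\Lambda(1+m)\le\Lambda+\sqrt\Lambda$. Hence $F(p)\le\Phi+O(1)$.

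\step{2}{The case $S>1$.}

Define $t$ by $\mu_dt^\beta=C(1-\frac1{2d})$, so that $t=R^2e^{O(1/d)}=O(1)$. Take $p_k=\sN_{t+k}$ for $k\ne1$. We concentrate the remaining rung near a sphere:
\[
p_1(z)=\frac1{A_0}\cdot\frac{\sN_{t+1}(z)}{1+(|z|^2-t-1)^2/v^2},\qquad v=\frac{1}{\sqrt{d\min(d,S)}}\in[d^{-1},d^{-1/2}],
\]
where $A_0$ is the normalizing constant.

By Stirling's formula, the density of $\chi^2_d/d$ is $\Omega(\sqrt d)$ on $[1,1+d^{-1/2}]$. For $d\ge2$ it is $O(\sqrt d)$ everywhere, while for $d=1$ we have $v=1$ and $A_0\le1$. It follows that
\[
A_0=\Theta(v\sqrt d)=\Theta\big(\min(d,S)^{-1/2}\big).
\]
For $|z|^2\ge t+2$ we have $p_1\le(v^2/A_0)\sN_{t+1}=O(\sN_{t+1})$. Each fixed moment of $p_1$ is therefore $O(1)$.

By~\eqref{geom}, the rungs $k\ge1$ contribute $O(m)$ to the cost when $m\le1$. The ladder is thus feasible for $m=\varepsilon C/d=\varepsilon/\Lambda$, with $\varepsilon\le1$ a small constant. For this choice, $\log(1+1/m)=\log(1+\Lambda)+O(1)$.

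Fix $|a|\le1$. The terms $k\ge1$ in~\eqref{ladder} have total weight at most $m\le1/d$, and each divergence is $O(d)$. For $k\ge2$ this follows from~\eqref{gauss}. For $k=1$, the bound $p_1\le\sN_{t+1}(0)/A_0$ gives
\[
D(T_ap_1\|\sN_{t+2})\le\log\frac1{A_0}+\frac d2\log2+\frac d4\int|z+a|^2p_1(z)\,dz=O(d).
\]
These terms therefore contribute $O(1)$.

It remains to bound the term $k=0$. Let $y=1-|a|^2$ and $W\sim\sN_t$. The variable $|W+a|^2-t-1$ has mean $-y$ and variance $(2t^2+4t|a|^2)/d=O(v^2)$. By~\eqref{gauss}, Jensen's inequality, and $v\ge1/d$,
\[
D(T_ap_0\|p_1)\le\frac d2G(t)+\log A_0-\frac{dy}{2(t+1)}+\log\big(O(1)+d^2y^2\big).
\]
The sum of the last two terms is bounded above, uniformly in $dy\ge0$. Since $x\mapsto G(e^x)$ is $1$-Lipschitz, $G(t)=G(R^2)+O(1/d)$. Substituting in~\eqref{ladder} gives $F(p)\le\Phi+O(1)$.

\subsection{An Auxiliary Lemma}

\begin{lemma}\label{channel}
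Let $A$ and $W$ be independent random vectors in $\BR^d$, with $\BE|W|^2\le t$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $A$ is uniform on the unit sphere, then $I(A;A+W)\ge\frac{d-1}{2}G(t)$.
\item[(b)] If $A$ is uniform on $\{\frac34\le|a|^2\le1\}$, then $I(A;A+W)\ge\frac d2G(t)-\frac12\log d-O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=A+W$. The estimator $Y/(1+t)$ shows that
\[
\mathrm{mmse}:=\BE\big|A-\BE[A\mid Y]\big|^2\le t/(1+t).
\]
In case (b), Stirling's formula gives $h(A)=\frac d2\log\frac{2\pi e}{d}-\frac12\log d+O(1)$. The Gaussian maximum-entropy bound gives $h(A\mid Y)\le\frac d2\log\frac{2\pi e\,\mathrm{mmse}}{d}$. Subtracting proves (b).

In case (a), let $M(r)=\BE e^{rA_1}$. The radial function $y\mapsto\BE e^{y\cdot A}$ equals its own Laplacian, so $M''+(d-1)M'/r=M$. The tilted mean $x=M'/M$ increases from $0$ to $1$, and
\[
0\le x'=1-x^2-(d-1)x/r.
\]
Hence $(rx-\log M)'=rx'\ge(d-1)xx'/(1-x^2)$. Integrating gives $rx-\log M\ge-\frac{d-1}2\log(1-x^2)$.

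By the Donsker--Varadhan inequality, a law on the sphere whose mean has norm $x$ therefore has divergence at least $-\frac{d-1}2\log(1-x^2)$ from the uniform law. (If $x=1$, it is a point mass and the divergence is infinite.) Apply this to $P_{A|Y}$. Since $\BE\big[1-|\BE[A\mid Y]|^2\big]=\mathrm{mmse}$, Jensen's inequality gives $I(A;Y)\ge-\frac{d-1}2\log\mathrm{mmse}$.
\end{proof}

\subsection{Converse}\label{converse}

If $dS\le1$, then $\Phi=O(1)$ and there is nothing to prove, so assume $dS>1$. By Theorem~\ref{tails}, it suffices to bound $F(p)$ for a density $p$ of cost at most $C$. We may take $p$ bounded. Indeed, convolution with a narrow Gaussian does not increase $F$ and changes the cost arbitrarily little, and $\Phi$ is continuous in $C$.

If $1+S\le d$, let $A$ be as in Lemma~\ref{channel}(a) and put $\kappa=\frac{d-1}2$. Otherwise, let $A$ be as in Lemma~\ref{channel}(b) and put $\kappa=\frac d2$. In both cases $\frac d4\le\kappa\le\frac d2$, and the bound of the lemma at $t=R^2$ is at least $\Phi_0-O(1)$, where
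\[
\Phi_0:=\Phi-\log(1+\Lambda).
\]
Let $Z\sim p$ be independent of $A$, and let $Y=A+Z$. Then
\begin{equation}\label{golden}
F(p)\ge\BE\big[D(T_Ap\|p)\big]=I(A;Y)+D(P_Y\|P_Z).
\end{equation}
We show that the first term is large if $|Z|$ is spread out, and that the second is large if it is not.

To measure the spread, set
\[
X=\log\frac{|Z|^2}{R^2},\qquad \psi(x)=\frac{e^{\beta x}-1}{\beta}-x,\qquad M=\frac{dS}{1+S}\ge\frac12,\qquad \Delta=M\,\BE\psi(X).
\]
Since $p$ is bounded and has finite cost, $\BE|X|<\infty$. The cost constraint reads $\BE e^{\beta X}\le1$, so $0\le\Delta\le-M\,\BE X<\infty$. Note that $\psi(x)=\Omega(\min(x^2,|x|))$.

\step{1}{The mutual information.}

Let $\delta=(2M)^{-1/2}\le1$ and $J=\lfloor X/\delta\rfloor$. By Hoeffding's lemma,
\[
\BE[|Z|^2\mid J]\le R^2\exp\big(\BE[X\mid J]+\delta^2/8\big).
\]
The function $x\mapsto G(R^2e^x)=\log(1+Se^{-x})$ is decreasing and convex, with slope $-M/d$ at zero. Applying Lemma~\ref{channel} conditionally on $J$, and then the tangent-line bound, we get
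\[
I(A;Y\mid J)\ge\Phi_0-O(1)-\frac{\kappa M}{d}\Big(\BE X+\frac{\delta^2}{8}\Big)\ge\Phi_0+\frac\Delta4-O(1).
\]
Since $|x|\le\delta+O(\psi(x)/\delta)$, we have $\BE|J|=O(1+\Delta)$. Comparison with a two-sided geometric law gives $H(J)\le\log(1+\Delta)+O(1)$. As $J$ is independent of $A$,
\begin{equation}\label{mi}
I(A;Y)\ge I(A;Y\mid J)-H(J)\ge\Phi_0+\frac\Delta4-\log(1+\Delta)-O(1).
\end{equation}

\step{2}{The output divergence.}

We claim that
\begin{equation}\label{out}
D(P_Y\|P_Z)\ge\log(1+\Lambda)-2\log(1+\Delta)-O(1).
\end{equation}
This is trivial if $\Lambda<1$, so let $\Lambda\ge1$. Put $E=\{z:\big||z|^2-R^2\big|>\frac14\}$ and $\pi=\BP(Z\in E)$.

Suppose $Z\in E$, that is, $|e^X-1|>S/4$. If $S\le4$, then $\psi(X)=\Omega(S^2)$. If $S>4$, then $e^X>1+S/4$, so $\psi(X)=\Omega(S^\beta)$. In either case $M\psi(X)=\Omega(\Lambda)$. Markov's inequality gives $\Lambda\pi=O(\Delta)$.

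If $Z\notin E$ and $|Z\cdot A|<\frac18$, then $|Y|^2>R^2-\frac14+\frac34-\frac14$, so $Y\in E$. Since $\BE(z\cdot A)^2\le|z|^2/d$, Chebyshev's inequality gives
\[
\BP(Y\notin E)\le\pi+\frac{64}{d}\,\BE\big[|Z|^21_{\{Z\notin E\}}\big].
\]
If $S\le1$, then $|Z|^2\le\frac54R^2$ off $E$, and the last term is at most $80/(dS)$. If $S>1$, then $|Z|^2\le\frac54|Z|^\gamma$ off $E$. As $\BE|Z|^\gamma\le R^\gamma$, the last term is then at most $80/(dS^{\gamma/2})$. Both bounds are at most $80\Lambda^{-\gamma/\alpha}$.

The Donsker--Varadhan inequality with the test function $(\log\Lambda)1_E$ now yields
\[
D(P_Y\|P_Z)\ge\big(1-\pi-80\Lambda^{-\gamma/\alpha}\big)\log\Lambda-\log(1+\Lambda\pi).
\]
By concavity, $\pi\log\Lambda\le\log(1+\Lambda\pi)$. Also, $\Lambda^{-\gamma/\alpha}\log\Lambda=O(1)$. This proves~\eqref{out}.

\medskip
Combining~\eqref{golden},~\eqref{mi}, and~\eqref{out},
\[
F(p)\ge\Phi+\frac\Delta4-3\log(1+\Delta)-O(1)\ge\Phi-O(1).
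\]
This completes the proof of Theorem~\ref{formula}.\qed

\subsection{Proof of Corollary~\ref{shannon}}\label{appCor}

The first claim is trivial for $d=1$. For $d\ge2$, it follows from~\eqref{golden} with $A$ uniform on the sphere and Lemma~\ref{channel}(a) with $t=C$.

For the second claim, let $d\ge8$ and $\mathcal E=\KL-\frac d2\log(1+S)$. There are three ranges.
\begin{itemize}
\item If $S\le d^{-1/3}$, take the Gaussian ladder with $u=C$ and $m=Cd^{-1/3}\in[1,C/2]$. Its cost is $C$, and~\eqref{gl} gives $\mathcal E\le O(d^{1/3}S)$.
\item If $d^{-1/3}<S\le1$, Theorem~\ref{formula} gives $\mathcal E\le O(\Lambda^{1/3})=O(d^{1/3}S)$.
\item If $S>1$, Theorem~\ref{formula} gives $\mathcal E\le O(\log d\cdot\log(1+S))$.
\end{itemize}
Thus $\mathcal E\le O(d^{1/3}\log(1+S))$ for all $S$. Conversely, take $S=Bd^{-1/3}$ with $B$ a large constant. For large $d$, Theorem~\ref{formula} gives $\mathcal E\ge1$, while $\frac d2\log(1+S)\le Bd^{2/3}/2$.\qed

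\section{Proof of Theorem~\ref{low}: The Low-Noise Limit}\label{appD}

By Gibbs' inequality, a density of cost at most $y$ has entropy at most
\begin{equation}\label{maxent}
\rho\log y+h_0,\qquad h_0:=\log\big(V_d\Gamma(1+\rho)\big)+\rho\log(e/\rho),
\end{equation}
with equality for the density proportional to $e^{-\rho|z|^\alpha/y}$. Let $\kappa=\int_{|a|\le1}|a|^\alpha da=V_d\rho/(1+\rho)$. For $0<x<1$, put
\[
\Psi(x)=(1+\rho)\log\frac1C+\log\kappa-h_0+\rho\log\frac1x+\log\frac1{1-x}.
\]
The minimum is at $x=\rho/(1+\rho)$, and it equals the expression in the theorem. We show that $\KL=\min\Psi+o(1)$.

\step{1}{Achievability.}

Let $x=\rho/(1+\rho)$, and let $p_0$ attain~\eqref{maxent} with $y=xC$. Fix $M\ge1$ and $\varepsilon\in(0,1)$. Let $p_1(z)=e^{-M(|z|-1)^+}/A_M$ be a density, and write its cost as $\kappa_M/A_M$. Then $\kappa_M\to\kappa$ as $M\to\infty$.

Put $w=(1-x)CA_M/\kappa_M$. For small $C$, the density $p=(1-w)p_0+wp_1$ has cost at most $C$. Since $p\ge(1-\varepsilon)wp_1+\varepsilon wp_1$, the log-sum inequality gives, for $|a|\le1$,
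\[
D_a(p)\le\log\frac1{(1-\varepsilon)w}+D(T_ap_0\|p_1)+w\Big(\log\frac1\varepsilon+M\Big).
\]
Moreover, $D(T_ap_0\|p_1)\le-h(p_0)+\log A_M+M\int|z|p_0$. As $C\to0$, therefore,
\[
F(p)\le\Psi(x)+\log\frac{\kappa_M}{(1-\varepsilon)\kappa}+o(1).
\]
Now let $M\to\infty$ and $\varepsilon\to0$.

\step{2}{Converse.}

As in Appendix~\ref{converse}, it suffices to treat $Z\sim p$ with $p$ bounded, cost at most $C$, and $F(p)<\infty$. The $o(1)$ terms below are uniform in $p$. Let $A$ be independent of $Z$, with density $\nu(a)=|a|^\alpha/\kappa$ on the unit ball. Let $q$ be the density of $A+Z$. Since $h(A+Z)\ge h(A)$, the decomposition~\eqref{golden} gives
\begin{equation}\label{three}
F(p)\ge h(A)-h(Z)+D(q\|p).
\end{equation}

Let $\delta=C^{1/(2\alpha)}$. Then $\pi:=\BP(|Z|>\delta)\le\sqrt C$. Since $q\le1/\kappa$, we also have $\pi':=\int_{|z|\le\delta}q=O(\delta^d)$. Define $x$ by
\[
\int_{|z|>\delta}|z|^\alpha p=(1-x)C.
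\]
Finiteness of $F(p)$ forces every ball to have positive probability, so $0<x<1$. Conditioning on whether $|Z|>\delta$ and using~\eqref{maxent},
\begin{equation}\label{hz}
h(Z)\le h_0+\rho\log C+(1-\pi)\rho\log x+o(1).
\end{equation}

Apply the log-sum inequality to $(q,|z|^\alpha p)$ on $|z|>\delta$, and to $(q,p)$ on $|z|\le\delta$. This gives
\begin{equation}\label{dq}
D(q\|p)\ge\int_{|z|>\delta}q\log|z|^\alpha+(1-\pi')\log\frac1{(1-x)C}-o(1).
\end{equation}
As $C\to0$, $q\to\nu$ in $L^1$ and $q$ stays bounded. The function $\log|z|$ is integrable on the unit ball and positive outside it. The integral in~\eqref{dq} is thus at least $\int\nu\log|z|^\alpha-o(1)=\log\kappa-h(A)-o(1)$.

Finally, $\pi'\log(1/C)\to0$. Substituting~\eqref{hz} and~\eqref{dq} in~\eqref{three},
\[
F(p)\ge(1+\rho)\log\frac1C+\log\kappa-h_0+(1-o(1))\Big(\rho\log\frac1x+\log\frac1{1-x}\Big)-o(1).
\]
Minimizing over $x$ gives $F(p)\ge\min\Psi-o(1)$.\qed

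\end{document}
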